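# MulAdagrad: Matrix-Preconditioned Online Optimization with a Constant Number of Matrix Products per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-preconditioned optimizers pay for their adaptivity by evaluating matrix functions. KrADagrad\* (Mei et al., 2023) has $O(\sqrt K)$ regret without inverses, but it takes exact fourth roots. The sharpest published bounds on the spectral-norm ball have order $\tau_K=\operatorname{tr}(\sum_kG_kG_k^\top)^{1/2}$ for $m\times n$ gradients $G_k$, and they assume an inverse root or a quadratic program at every step. We show that a constant number of matrix products per step suffices. With $q$ products per step, the least factor $\alpha\ge1$ for which regret $\alpha\tau_K+\zeta$ is attainable is $\Theta(\sqrt{1+\log(m/\zeta)/q})$, for every $\zeta\in[1,m]$. A second algorithm stays in the ball and has regret $(\sqrt2+\delta)\tau_K$ plus a term polylogarithmic in $K$. It uses five products per step, on integers of $O(\log(n/\delta)+\log\log K)$ bits.

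## 1 Introduction

A matrix preconditioner lets an optimizer use different step sizes along directions that are not coordinate axes. Shampoo (Gupta et al., 2018) makes this affordable for matrix parameters by working with Kronecker factors. Its expensive and numerically delicate operation is an inverse matrix root, while accelerators are built for low-precision matrix products.

Mei et al. (2023) removed the inverse. Their main theorem states that KrADagrad\* has regret $O(\sqrt K)$ over $K$ steps for 1-Lipschitz losses. The algorithm still needs two exact fourth roots per step, and the theorem assumes exact arithmetic. Later work sharpened the regret considerably (Section 2.3), but with an inverse root or a quadratic program at each step. Replacing these by an iterative solver costs a number of products that grows with the conditioning and the required accuracy.

We determine how many products are needed, and we prove a guarantee in low precision. There are three contributions:

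1. MulAdagrad uses ten products per step and no other matrix function. Its regret is $O(\tau_K+m)=O(m\sqrt K)$ for all $K$ (Theorem 3.2).
2. We find the trade-off between products and regret, up to universal constants (Theorem 3.3).
3. MulAdagrad\* keeps its iterates in the spectral-norm ball and approaches $\sqrt2$, the best published leading constant. It uses five low-precision products per step (Theorem 4.2).

Section 2 gives the setting and earlier results. Section 3 derives the algorithms, Section 4 treats implementation, and Section 5 lists limitations. Proofs are in Appendix A.

## 2 Background and related work

### 2.1 Notation and preliminaries

We assume $m\le n$ and write $A\cdot B=\operatorname{tr}(A^\top B)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use three standard facts.

- **(P1)** If $A\succeq B\succ0$, then $A^{1/2}\succeq B^{1/2}$ and $A^{-1}\preceq B^{-1}$.
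- **(P2)** If a smooth scalar function $F$ is concave, or increasing, then so is $A\mapsto\operatorname{tr}F(A)$. Its gradient is $F'(A)$. In particular, $\operatorname{tr}(A^{-1/2}(A-B))\le2\operatorname{tr}(A^{1/2}-B^{1/2})$ for $A,B\succ0$.
- **(P3)** For $H\succ0$, $\frac12S\cdot H^{-1}S=\max_W(S\cdot W-\frac12W\cdot HW)$. This is jointly convex in $(S,H)$.

### 2.2 Online optimization and its cost

At step $k$ the optimizer plays $W_k\in\mathbb R^{m\times n}$ and receives a subgradient $G_k$ of a convex loss $f_k$ at $W_k$. Losses may be chosen adaptively. As in Mei et al. (2023), we assume $\|G_k\|_2\le1$. Put

$$S_k=\sum_{i\le k}G_i,\qquad M_k=\sum_{i\le k}G_iG_i^\top,\qquad \tau_K=\operatorname{tr}M_K^{1/2}\le m\sqrt K,\qquad r=\operatorname{rank}S_K\le m.$$

We bound

$$\mathrm{Reg}_K=\max_{\|W\|_2\le1}\sum_{k\le K}G_k\cdot(W_k-W)=\sum_{k\le K}G_k\cdot W_k+\|S_K\|_* .$$

By convexity, this dominates $\sum_k(f_k(W_k)-f_k(W_*))$ whenever $\|W_*\|_2\le1$. For radius $D$, multiply the iterates and the bounds by $D$. An algorithm is *feasible* if $\|W_k\|_2\le1$ always. KrADagrad\* does not enforce feasibility.

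A *$q$-product algorithm* stores matrices, starting from $I_m$, $I_n$ and the gradients received. It may transpose them and form linear combinations freely, with scalar coefficients that depend arbitrarily on the past. It may multiply two stored matrices at most $q$ times per step. Each $W_k$ must be a stored matrix. This model includes Newton–Schulz iterations and the statistic updates of KrADagrad.

### 2.3 KrADagrad and later bounds

The bound of Mei et al. (2023) contains a product of traces of size $O(mn\sqrt K)$. This is multiplied by a further dimension factor and by $D_F=\max_k\|W_k-W_*\|_F$, which the algorithm does not control.

One-sided Shampoo, also called ASGO, achieves $O(\tau_K)$ using an inverse root and a weighted projection (Xie et al., 2025; An et al., 2025). Jiang et al. (2026) obtain $\sqrt2\,\tau_K+O(m)$ by follow-the-regularized-leader (FTRL), solving a quadratic program over the ball at each step. Their algorithm FAML replaces that program by the inverse square root of $S_kS_k^\top+M_k+I$ and has regret $2\tau_K+2m$. Kovalev (2026) shows that its damping, and hence its additive term, can be made arbitrarily small at a constant-factor cost.

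### 2.4 Related work

**Inverse-free.** Li (2018) and Lin et al. (2024) update preconditioner factors multiplicatively. We know of no $\tau_K$-type regret bound for these methods. Li and Tsuchiya (2026) view a finite Newton–Schulz iteration as the gradient of a smoothed potential and bound its regret through its Lipschitz constant and approximation error. We use a related view for small eigenvalues.

**Stale preconditioners.** Anil et al. (2020) compute roots in the background, and Feinberg et al. (2023) and Nam and Ahn (2026) analyze staleness. Barrier regularizers (Abernethy et al., 2008) avoid projections, and Gatmiry and Mhammedi (2023) combine them with infrequent Hessian inversions. MulAdagrad\* builds on these ideas.

**Low precision.** Wang et al. (2024) bound the regret of quantized Shampoo in terms of the accumulated perturbation of its statistics. Our guarantee allows rounding in every product.

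## 3 MulAdagrad

The derivation has three parts:

1. We replace the inverse root by a sum of resolvents, each updated at a rate suited to its scale.
2. We show that the resulting number of products is optimal.
3. We obtain feasibility through a polynomial right factor, which gives MulAdagrad\*.

### 3.1 Tracking resolvents

We use the statistic $A_k=S_kS_k^\top+M_k$ of Jiang et al. (2026). The classical identity $x^{-1/2}=\frac2\pi\int_0^\infty(x+s^2)^{-1}ds$ suggests the preconditioner $\sum_js_j(A_k+s_j^2I)^{-1}$, where $s_j=2^{j+4}$. We track the $j$-th resolvent by the Newton–Schulz step (Higham, 2008)

$$Z_j\leftarrow2Z_j-Z_j(A_k+s_j^2I)Z_j.\tag{1}$$

Let $\Gamma(B)=\operatorname{tr}B-\log\det B-m$.

**Lemma 3.1.** *Start from $Z_j=s_j^{-2}I$ and apply (1) at least once in every $2^j$ steps. Then $0\prec Z_j\preceq1.2(A_k+s_j^2I)^{-1}$ at all times, and $Z_j\preceq(A_k+s_j^2I)^{-1}$ just after an update. Each update at least halves $\Gamma(Z_j(A_k+s_j^2I))$.*

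The update rates $2^{-j}$ are summable, so the cost per step is constant. The last claim makes each update a descent step for our potential, so approximation errors do not accumulate.

### 3.2 MulAdagrad updates

Powers of $Z_0$ cover the scales below $s_0$.

> **Algorithm 1: MulAdagrad**
>
> **Input:** an integer $J\ge0$. **Initialize:** $W_1=0$, $A_0=0$, and $Z_j=s_j^{-2}I$ for $j\ge0$.
>
> For $k=1,2,\dots$:
> 1. Play $W_k$, obtain $G_k$, and set $A_k=A_{k-1}+G_kS_k^\top+S_kG_k^\top$.
> 2. Apply (1) to $Z_0$ a total of $4J+3$ times.
> 3. Apply (1) once to $Z_j$, for the $j\ge1$ such that $k/2^{j-1}$ is an odd integer.
> 4. Set $P_{\rm lo}=\sum_{i=0}^J2^{i-4}(256Z_0)^{4^i}$ and $P_{\rm hi}=\sum_{j\ge1}s_jZ_j$.
> 5. Set $W_{k+1}=-11(P_{\rm lo}+P_{\rm hi})S_k$.

The terms of $P_{\rm hi}$ that have not yet been updated sum to a multiple of $I$. With repeated squaring, the five lines use $1$, $8J+6$, $2$, $2J$ and $1$ products.

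**Theorem 3.2.** *MulAdagrad is a $10(J+1)$-product algorithm, and for every $K$,*
$$\mathrm{Reg}_K\le759\,\tau_K+2^{4-J}r.$$

### 3.3 Optimality

Let $\alpha(q,m,\zeta)$ be the infimum of all $\alpha\ge1$ for which some $q$-product algorithm guarantees $\mathrm{Reg}_K\le\alpha\tau_K+\zeta$ for all $K$ and all gradient sequences.

**Theorem 3.3.** *For all integers $q\ge1$ and $n\ge m\ge1$, and all $\zeta\in[1,m]$,*
$$\alpha(q,m,\zeta)=\Theta\!\left(\sqrt{1+\frac{\log(m/\zeta)}q}\right),$$
*with universal constants.*

Thus, for constant $q$ and $\alpha$, an additive term of order $m$ is unavoidable. Regret $O(\tau_K+1)$ takes exactly $\Theta(\log m)$ products per step.

### 3.4 MulAdagrad\*: staying in the ball

A stale left preconditioner can move the iterate out of the ball. The following domination inequality repairs this at a second-order cost.

**Lemma 3.4.** *Let $\beta>0$, $P\succeq0$, $XX^\top+\beta P\preceq I$ and $\|\Delta\|_2\le\beta$. Put $Z=X+P\Delta$ and $\Theta=\Delta^\top P\Delta/\beta$. Then*
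$$Z^\top Z\preceq I+\Theta\preceq2I\qquad\text{and}\qquad\|Z(I-\Theta/2)\|_2\le1 .$$

Fix $K$, an accuracy $\delta\in(0,1]$, and an integer epoch length $d$. Set

$$\ell=\log\frac{8nK}\delta,\qquad\gamma=\frac{\delta^2}{3m^2},\qquad N=\left\lceil\frac{5\ell d^2}\delta\right\rceil,\qquad\beta=\frac{N^2}\delta.$$

If $\beta>K$ we play zero throughout, which gives $\mathrm{Reg}_K\le rK\le r\beta$. Otherwise define

$$Q_k=G_kG_k^\top+2\gamma\|G_k\|_F^2I,\qquad L_k=\Big(\gamma I+2\sum_{i\le k}Q_i\Big)^{1/2},\qquad a_k=\operatorname{tr}(L_k^{-1}Q_k).$$

Only $L_k^2$ is updated at every step. For $Y\succ0$, consider the jointly convex potential

$$\Phi_s(S,Y)=\tfrac12\Big[S\cdot(L_s+Y)^{-1}S+\operatorname{tr}Y+\delta^2\operatorname{tr}(Y^{-1}L_s^2)-\beta\log\det(Y/\beta)-\beta m\Big].$$

This is a smoothed dual form of the FTRL potential of Jiang et al. (2026). The *snapshot at time $s$* consists of

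$$Y_s=\arg\min_Y\Phi_s(S_s,Y),\qquad P_s=(L_s+Y_s)^{-1},\qquad X_s=P_sS_s.$$

The minimizer exists and is unique, by coercivity and strict convexity. It is characterized by

$$X_sX_s^\top+\delta^2Y_s^{-1}L_s^2Y_s^{-1}+\beta Y_s^{-1}=I.\tag{2}$$

A snapshot takes one epoch to compute, so it is already stale when it arrives. We adopt it only if little has happened during that epoch, compared with the whole period since the last adoption. This test preserves the leading constant.

> **Algorithm 2: MulAdagrad\***
>
> **Initialize:** $s=0$ and $c=1/K$. Here $X_0=0$ and $P_0$ is a multiple of $I$.
>
> For $k=1,\dots,K$, with $t$ the largest multiple of $d$ below $k$:
> 1. Set $\Delta=S_{k-1}-S_s$, $V=P_s\Delta$ and $Z=X_s+V$.
> 2. Play $W_k=-\big(Z-(Z\Delta^\top)V/(2\beta)\big)$.
> 3. Obtain $G_k$, and update $S_k$ and $L_k^2$.
> 4. If $k<t+d$, advance the computation of $(X_t,P_t)$ by one product.
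> 5. If $k=t+d$, set $E=S_k-S_t$, $b=E\cdot P_tE$ and $c\leftarrow c+b$. If then $b\le\delta c/d$, set $s\leftarrow t$ and $c\leftarrow1/K$.

The iterate has the Kronecker-factored form $W_k=-P_sS_{k-1}(I-\Theta/2)$.

**Proposition 3.5.** *With exact snapshots, Algorithm 2 is feasible and*
$$\mathrm{Reg}_K\le(1+3\delta)\operatorname{tr}L_K+1+r(1+\beta\ell),\qquad\sum_ka_k\le\operatorname{tr}L_K\le\sqrt2(1+\delta)\tau_K+1 .$$
*The same holds if $Q_k$ and $b$ are replaced by any symmetric matrices and numbers satisfying*
$$\gamma\|G_k\|_F^2I\preceq Q_k-G_kG_k^\top\preceq3\gamma\|G_k\|_F^2I,\qquad E\cdot P_tE\le b\le2d\sum_{t<i\le t+d}a_i.\tag{3}$$

## 4 Implementation

A *$p$-bit product* is the exact product of two integer matrices whose entries have absolute value at most $2^p$. Scalar and entrywise operations, including rounding, are taken to be exact. We use only $O(mn)$ of them per step.

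**Lemma 4.1.** *Let $\beta\le K$ and fix a constant $C$. From $S_s$ and $L_s^2$, the matrices $X_s$ and $P_s$ can be computed to Frobenius error $e^{-C\ell}$ with $O(\ell^2/\delta)$ exact products. Alternatively, $(\ell/\delta)^{O(1)}$ products of matrices with entries in $\{-1,0,1\}$ suffice.*

We choose $d$ to exceed the relevant count by one.

**Theorem 4.2.** *For every $K$ and $\delta\in(0,1]$, MulAdagrad\* has a deterministic, feasible implementation with*
$$\mathrm{Reg}_K\le(\sqrt2+13\delta)\,\tau_K+(r+1)(\ell/\delta)^{O(1)}.$$
*Each step uses five $p$-bit products and $O(mn)$ entrywise operations, where $p=O(\log(n\ell/\delta))$. With exact products it is a 5-product algorithm, and the additive term is $O((r+1)\ell^{11}/\delta^7)$.*

The precision does not depend on the conditioning of $M_K$, and its dependence on the horizon is $\log\log K$.

### 4.1 Compute and memory costs

Every product in Algorithms 1 and 2 costs $O(m^2n)$ operations. Algorithm 1 stores $O(mn+m^2\log K)$ numbers, and Algorithm 2 stores $O(mn)$.

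| Method | Regret | Feasible | Main work per step |
|---|---|---|---|
| KrADagrad\* | $D_F\operatorname{poly}(m,n)\sqrt K$ | no | two fourth roots |
| One-sided Shampoo | $O(\tau_K)$ | yes | inverse root, quadratic program |
| FTRL | $\sqrt2\,\tau_K+O(m)$ | yes | root, quadratic program |
| FAML | $2\tau_K+2m$, or $O(\tau_K)$ | yes | inverse root |
| MulAdagrad | $O(\tau_K)+2^{4-J}r$ | no | $10(J+1)$ products |
| MulAdagrad\* | $(\sqrt2+13\delta)\tau_K+(r+1)(\ell/\delta)^{O(1)}$ | yes | five low-precision products |

## 5 Conclusion

Shampoo-type regret needs neither inverses nor roots. A constant number of products per step suffices, and Theorem 3.3 gives the value of each additional product.

The results have limitations. The constant in Theorem 3.2 and the logarithmic powers in Theorem 4.2 are large, and we report no experiments. The saving is in the number and precision of products, since an eigendecomposition also takes only $O(m^3)$ scalar operations. The lower bound does not cover entrywise nonlinear operations. Finally, we do not know whether a feasible algorithm can attain $O(\tau_K+m)$ with $O(1)$ products per step. Theorem 4.2 leaves a polylogarithmic gap in the additive term.

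## A Deferred proofs

### A.1 Proof of Lemma 3.1

The number $(v^\top(A_k+s_j^2I)v)^{1/2}$ is the length of the vector
$$(s_jv,\ S_k^\top v,\ G_1^\top v,\dots,G_k^\top v,\ 0,\dots).$$
In $t\le2^j$ steps this vector moves by at most $\sqrt{t^2+t}\,\|v\|$, which is at most $\sqrt2/16$ times its length. The quadratic form therefore changes by a factor in $[0.83,1.19]$.

Suppose the eigenvalues of $Z_j(A_k+s_j^2I)$ lie in $[0.84,1]$ after an update, as they do initially. Until the next update they lie in $[0.69,1.19]$, so each has the form $1-x$ with $|x|\le0.4$. The update maps $1-x$ to $1-x^2\in[0.84,1]$. This proves the matrix inequalities by induction.

The eigenvalue $1-x$ contributes $\varphi(x)=-x-\log(1-x)$ to $\Gamma$. For $|x|\le0.4$ we have $x^2/3\le\varphi(x)\le x^2$. Hence $\varphi(x^2)\le0.16x^2\le\varphi(x)/2$. ∎

### A.2 Proof of Theorem 3.2

**Scalar estimates.** For $\rho>0$ and $x\ge0$,
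$$\sum_{s\in\{\rho,2\rho,4\rho,\dots\}}\frac s{s^2+x}\le\frac8{\sqrt{x+\rho^2}}.\tag{4}$$
Indeed, with $y=x+\rho^2$, each term is at most $2\min(s/y,1/s)$, and we sum two geometric series.

Put $\varepsilon=2^{4-J}$ and $\rho_i=2^{4-i}$, and define
$$g(x)=\sum_{i=0}^J\rho_i^{-1}\Big(1+\frac x{256}\Big)^{-4^i},\qquad F_0(x)=\frac12\int_0^xg,\qquad F_j(x)=\frac{s_j}2\log\Big(1+\frac x{s_j^2}\Big)\quad(j\ge1).$$
All the $F_j$ are concave and increasing. Bernoulli's inequality bounds the $i$-th term of $g$ by $\rho_i/(\rho_i^2+x)$. So (4) gives
$$g(x)\le8(x+\varepsilon^2)^{-1/2}.\tag{5}$$

We also have
$$\sum_{j\ge0}F_j(\sigma^2)\ge\sigma/11\qquad\text{for }\sigma\ge\varepsilon.\tag{6}$$
If $\sigma\le16$, choose $\rho_i\in[\sigma,2\sigma)$. On $[0,\sigma^2]$ the $i$-th term of $g$ is at least $1/(e\rho_i)$, so $F_0(\sigma^2)\ge\sigma/(4e)$. If $\sigma>16$, choose $s_j\in(\sigma/2,\sigma]$. Then $F_j(\sigma^2)\ge\frac12s_j\log2\ge\sigma/6$. This includes $j=0$, because the term $i=0$ of $F_0$ is $F_*(x)=\frac{s_0}2\log(1+x/s_0^2)$.

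**The potential.** Let $\hat A_j=Z_j^{-1}-s_j^2I$, which is positive semidefinite by Lemma 3.1. Let $T_j$ be the tangent plane of $\operatorname{tr}F_j$ at $\hat A_j$. By (P2), $T_j(A)\ge\operatorname{tr}F_j(A)$ for all $A\succeq0$. The slope of $T_0$ is $g(\hat A_0)/2=P_{\rm lo}/2$, and the other slopes sum to $P_{\rm hi}/2$. Our potential is $\sum_jT_j(A_k)$, which starts at zero.

For $j\ge1$, the gap $T_j(A_k)-\operatorname{tr}F_j(A_k)$ equals $\frac{s_j}2\Gamma(Z_j(A_k+s_j^2I))$. Updating $Z_j$ therefore cannot increase the potential.

For $j=0$, differentiating term by term gives $-F_*''\le-F_0''\le-8^{J+1}F_*''$. By (P2), the tangent gap of $\operatorname{tr}F_0$ lies between $1$ and $8^{J+1}$ times that of $\operatorname{tr}F_*$. The $4J+3$ updates thus shrink it by a factor of at most $8^{J+1}2^{-4J-3}=2^{-J}$. Equivalently,
$$T_0^{\rm new}(A_k)\le(1-2^{-J})\operatorname{tr}F_0(A_k)+2^{-J}T_0(A_k).\tag{7}$$

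**One step.** Write $S=S_{k-1}$ and $G=G_k$, and let $T_j$, $P_{\rm lo}$, $P_{\rm hi}$ have their values from the end of step $k-1$. Put $C_k=(M_k+\varepsilon^2I)^{1/2}$ and $\lambda_k=\operatorname{tr}(C_k-C_{k-1})$. Then $\sum_k\lambda_k\le\tau_K$, and (P2) gives $G\cdot C_k^{-1}G\le2\lambda_k$.

An affine function with slope $P/2$ grows by $G\cdot PS+G\cdot PG$ from $A_{k-1}$ to $A_k$. Lemma 3.1, (4) and (P1) give $P_{\rm hi}\preceq10(A_{k-1}+32^2I)^{-1/2}\preceq10C_k^{-1}$. So the terms with $j\ge1$ grow by at most
$$G\cdot P_{\rm hi}S+20\lambda_k.\tag{8}$$

Since $\hat A_0\succeq A_{k-1}$, (5) gives $P_{\rm lo}\preceq8C_{k-1}^{-1}$. It also gives $P_{\rm lo}SS^\top P_{\rm lo}\preceq P_{\rm lo}\hat A_0P_{\rm lo}\preceq64I$, so $\|P_{\rm lo}S\|_2\le8$. From $C_k^2\preceq(1+\varepsilon^{-2})C_{k-1}^2$ we get $C_{k-1}^{-1}\preceq(17/\varepsilon)C_k^{-1}$. Therefore
$$T_0(A_k)\le T_0(A_{k-1})+G\cdot P_{\rm lo}S+17\cdot2^J\lambda_k.\tag{9}$$

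Next let $\Psi(U,M)=\operatorname{tr}F_0(UU^\top+M)$. By (5), its gradient in $U$ has spectral norm at most $8$. Its gradient in $M$ is at most $4(M+\varepsilon^2I)^{-1/2}$, so replacing $M_{k-1}$ by $M_k$ raises $\Psi$ by at most $8\lambda_k$.

Put $G'=C_{k-1}C_k^{-1}G$. Since $\|C_k^{-1}G\|_2\le1$ and $C_{k-1}\preceq C_k$,
$$\|G-G'\|_*\le\lambda_k,\qquad G'\cdot C_{k-1}^{-1}G'\le G\cdot C_k^{-1}G\le2\lambda_k.$$
It follows that
$$\begin{aligned}\operatorname{tr}F_0(A_k)&\le\Psi(S+G',M_{k-1})+16\lambda_k\\&\le T_0(A_{k-1})+G'\cdot P_{\rm lo}S+\tfrac12G'\cdot P_{\rm lo}G'+16\lambda_k\\&\le T_0(A_{k-1})+G\cdot P_{\rm lo}S+32\lambda_k.\end{aligned}\tag{10}$$

By (7)–(10), the potential grows by at most $-G_k\cdot W_k/11+69\lambda_k$ at step $k$. By (P2) and (6), its final value is at least $\sum_j\operatorname{tr}F_j(S_KS_K^\top)\ge(\|S_K\|_*-\varepsilon r)/11$. Summing over $k$ and multiplying by $11$ proves the theorem. ∎

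### A.3 Proof of Theorem 3.3

**Upper bound.** Divide time into batches of length $B=\lceil10(J+1)/q\rceil$. Two copies of Algorithm 1 play alternate batches, as in Weinberger and Ordentlich (2002). A copy repeats one output throughout its batch. During the next batch it processes the average $\bar G$ of the gradients it received. An incomplete last batch is padded with zeros.

We have $\|\bar G\|_2\le1$ and $\bar G\bar G^\top\preceq B^{-1}\sum_{\rm batch}G_kG_k^\top$. Applying Theorem 3.2 to both copies gives
$$\mathrm{Reg}_K\le1518\sqrt B\,\tau_K+320(J+1)2^{-J}m.$$
Some $J=O(1+\log(m/\zeta))$ makes the last term at most $\zeta$.

**Lower bound.** Suppose a $q$-product algorithm guarantees $\alpha\tau_K+\zeta$ with $\alpha\ge1$. Put $T=\lceil64\alpha^2\rceil$ and $\kappa=2^{qT}$. We show that $m/\zeta\le\kappa^{10}$, which gives $\alpha^2\ge\log_2(m/\zeta)/(650q)$. Since $\zeta\ge1$, we may assume $m\ge\kappa^{10}$.

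Let $\nu=(\kappa^2+1)2^T$, $H=T\nu$ and $\sigma=1/(4H\kappa^2)$. We use linear losses with diagonal gradients for $T$ steps. A *block* consists of the following diagonal positions:

- There are $\nu$ *noise positions*, one for each $j\in\{0,\dots,\kappa^2\}$ and $\xi\in\{\pm1\}^T$. The entry at step $k$ is $\xi_kj/\kappa^2$.
- There are $\nu/\sigma$ *signal positions*. Half have constant entry $\sigma$, and half have constant entry $-\sigma$.

A block has at most $5T\nu^2\kappa^2\le20\kappa^9\le\kappa^{10}$ positions. We use $w=\lfloor m/\kappa^{10}\rfloor$ identical blocks and set the remaining entries to zero. The comparator is minus the sign of the gradient on signal positions, and zero elsewhere.

Every stored matrix is diagonal. For $i\le m$, its $i$-th diagonal entry is a polynomial in the past gradient entries at position $i$, and the polynomial is the same for all $i$. Each product at most doubles the largest degree. So for $k\le T$, the polynomial $p_k$ describing $W_k$ has degree at most $\kappa$.

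Call step $k$ *tame* if $W_k$ is at most $H$ in absolute value on all noise positions. At a tame step, the constant sign patterns show that $\bar p(x)=p_k(x,\dots,x)$ is bounded by $H$ at every point $\pm j/\kappa^2$.

Markov's inequality states that $\max_{[-1,1]}|\bar p'|\le\kappa^2\max_{[-1,1]}|\bar p|$ for degree at most $\kappa$. Every point of $[-1,1]$ is within $1/(2\kappa^2)$ of the grid. As in Ehlich and Zeller (1964), this gives $\max|\bar p|\le2H$. Hence
$$|\bar p(\sigma)-\bar p(-\sigma)|\le4H\kappa^2\sigma=1.$$

On signal positions the algorithm's loss is therefore at least $-w\nu/2$, while the comparator's is $-w\nu$. On noise positions the algorithm's loss is zero, because positions that differ only in $\xi_k$ cancel. So a tame step adds at least $w\nu/2$ to the regret.

If some step is not tame, we change the gradient at the first such step. It equals the sign of the offending entry on its $w$ copies, and zero elsewhere. All later gradients are zero. This step adds at least $wH=w\nu T$ to the regret.

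In both cases $\mathrm{Reg}_T\ge w\nu T/2$ and $\tau_T\le2w\nu\sqrt T$. Since $\sqrt T\ge8\alpha$, we conclude that $\zeta\ge w\nu T/4\ge2w\ge m/\kappa^{10}$. ∎

### A.4 Proof of Lemma 3.4

Factor
$$Z=\begin{pmatrix}X&\sqrt\beta P^{1/2}\end{pmatrix}\begin{pmatrix}I\\P^{1/2}\Delta/\sqrt\beta\end{pmatrix}.$$
The first factor has spectral norm at most one, so $Z^\top Z\preceq I+\Theta$. Since $P\preceq I/\beta$, we have $0\preceq\Theta\preceq I$. Finally, $(1+x)(1-x/2)^2=1-\frac34x^2+\frac14x^3\le1$ on $[0,1]$. ∎

### A.5 Proof of Proposition 3.5

**Basic bounds.** Write $a=\sum_ka_k$. By (P2), $a\le\operatorname{tr}L_K$. By (3),
$$\operatorname{tr}L_K\le\sqrt2\,\tau_K+m\sqrt{\gamma+6\gamma\operatorname{tr}M_K}\le\sqrt2(1+\delta)\tau_K+1.$$

Equation (2) gives $Y_s\succeq\beta I$, $Y_s^2\succeq\delta^2L_s^2+\beta^2I$ and $X_sX_s^\top+\beta P_s\preceq I$. Since $Q_i\preceq2I$ and $4N\le\beta^2$, we have $L_i^2\preceq L_s^2+\beta^2I$ for $i\le s+N$. For such $i$, (P1) yields $P_s\preceq L_i^{-1}$ and $\delta Y_s^{-1}\preceq L_i^{-1}$. Therefore
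$$G_i\cdot P_sG_i\le a_i,\qquad\gamma\|G_i\|_F^2\operatorname{tr}P_s\le a_i,\qquad\delta\operatorname{tr}(Y_s^{-1}Q_i)\le a_i\qquad(i\le s+N).\tag{11}$$
In particular, Cauchy–Schwarz shows that the exact value of $b$ satisfies (3).

**Age of the active snapshot.** We always have $1/K\le c\le1+2da\le9mK^2$. A rejection multiplies $c$ by at least $e^{\delta/d}$, so there are at most $3\ell d/\delta$ consecutive rejections. The snapshot active at step $k$ thus satisfies $k-s\le d(2+3\ell d/\delta)\le N$. Hence $\|\Delta\|_2\le N\le\beta$, and Lemma 3.4 proves feasibility.

**Gradient steps.** We follow the value $\Phi_s(S_k,Y_s)$ for the active $s$. Since $Z=P_sS_{k-1}$, receiving $G_k$ increases it by at most $G_k\cdot Z+a_k/2$. Since $\|Z\|_2\le\sqrt2$,
$$G_k\cdot Z=-G_k\cdot W_k+\tfrac12G_k\cdot Z\Theta\le-G_k\cdot W_k+\operatorname{tr}\Theta.$$
By Cauchy–Schwarz and (11), $\operatorname{tr}\Theta\le(N/\beta)\sum_{s<i<k}a_i$. These terms sum to at most $N^2a/\beta=\delta a$. So gradient steps increase the value by at most $-\sum_kG_k\cdot W_k+(\frac12+\delta)a$ in total.

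**Adoptions.** Suppose $t$ replaces $s$ at step $k$. At $(S_t,Y_t)$, the gradient of the convex function $\Phi_t$ is $(X_t,0)$. Hence
$$\begin{aligned}\Phi_t(S_k,Y_t)&=\Phi_t(S_t,Y_t)+X_t\cdot E+\tfrac12E\cdot P_tE\\&\le\Phi_t(S_k,Y_s)+b/2\\&\le\Phi_s(S_k,Y_s)+\delta\sum_{s<i\le t}a_i+b/2.\end{aligned}$$
The last line uses $L_t\succeq L_s$ and (11). By the adoption test and (3), the adopted values of $b$ sum to at most $(\delta/d)(1+2da)\le1+2\delta a$. So adoptions increase the value by at most $\frac12+2\delta a$ in total.

**End points.** The initial value is at most $\Phi_0(0,\beta I)\le\frac12$. For $\|W\|_2<1$, applying (P3) and then minimizing over $Y$ gives
$$\Phi_s(S_K,Y_s)\ge S_K\cdot W-\tfrac12W\cdot L_sW+\tfrac\beta2\log\det(I-WW^\top).$$
Take $W=(1-1/K)U_1U_2^\top$, where $S_K=U_1\Sigma U_2^\top$ is a compact singular value decomposition. Since $\|S_K\|_*\le rK$, the right side is at least
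$$\|S_K\|_*-r-\tfrac12\operatorname{tr}L_K-\tfrac\beta2r\log K.$$
Combining the estimates with $a\le\operatorname{tr}L_K$ proves the regret bound. ∎

### A.6 Proof of Lemma 4.1

**A contraction.** Write $S=S_s$ and $L=L_s$. For $U\in\mathbb R^{m\times n}$, let
$$\psi(U)=\min_{Y\succ0}\tfrac12\big[U\cdot Y^{-1}U+\operatorname{tr}Y+\delta^2\operatorname{tr}(Y^{-1}L^2)-\beta\log\det Y\big].$$
The minimizer solves $Y^2-\beta Y=UU^\top+\delta^2L^2$, so it is
$$Y(U)=\tfrac\beta2I+\big(UU^\top+\delta^2L^2+\tfrac{\beta^2}4I\big)^{1/2}\succeq\delta L.$$
The function $\psi$ is smooth and convex, with gradient $Y(U)^{-1}U$. Keeping $Y=Y(U)$ fixed shows that
$$\psi(U+V)\le\psi(U)+\nabla\psi(U)\cdot V+\frac{V\cdot L^{-1}V}{2\delta}.$$

Consequently $X\mapsto\frac12X\cdot LX+\psi(S-LX)$ is 1-strongly convex and $(1+1/\delta)$-smooth in the norm $(X\cdot LX)^{1/2}$. Its gradient step in that norm is
$$X\leftarrow\frac{X+\delta\,Y(U)^{-1}U}{1+\delta},\qquad U=S-LX,\tag{12}$$
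which contracts by the factor $1/(1+\delta)$. At the fixed point, $U=Y(U)X$. Then $S=(L+Y(U))X$ and (2) holds, so $X=X_s$ and $Y(U)=Y_s$.

**Exact products.** Call a quantity *moderate* if it is at most $e^{O(\ell)}$. Starting from $X=0$, all iterates of (12) have moderate norm. Every matrix that we invert or root is symmetric, and its eigenvalues and their reciprocals are moderate.

For such a matrix $B$, start from $R=e^{-C'\ell}I\preceq B^{-1/2}$ and iterate $R\leftarrow R(3I-BR^2)/2$. Each eigenvalue $x$ of $RB^{1/2}$ is mapped to $x(3-x^2)/2$. While $x\le1/2$, this multiplies $x$ by at least $11/8$. Afterwards it multiplies $1-x$ by at most $5/8$. So $O(\ell)$ products give $B^{-1/2}$, $B^{1/2}$ and $B^{-1}$ to accuracy $e^{-C''\ell}$, for any fixed $C''$.

On these matrices, inversion and square roots have moderate Lipschitz constants in Frobenius norm. Hence $L$, and each step of (12), can be evaluated to that accuracy with $O(\ell)$ products. By contraction, the errors accumulate by only a moderate factor, and $O(\ell/\delta)$ steps suffice. One more inversion gives $P_s$. The total is $h=O(\ell^2/\delta)$ products.

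**Integer products.** This program has $O(h)$ matrix operations, with moderate coefficients and intermediate values. While errors stay below one, each operation amplifies them by a moderate factor. It therefore suffices to evaluate each product to accuracy $e^{-O(h\ell)}$, with a large enough constant in the exponent.

Truncate each operand to $O(h\ell)$ binary digits and multiply the signed digit matrices pairwise, in the manner of Ozaki et al. (2012). This takes $O(h^3\ell^2)$ products of $\{-1,0,1\}$ matrices in total. Digits are extracted when needed. So the memory and the entrywise work per product are $O(mn)$. ∎

### A.7 Proof of Theorem 4.2

We may assume $\beta\le K$. Put
$$u=\frac{\delta\gamma}{104\,m^2N},\qquad p=\lceil\log_2(3n/u)\rceil=O(\log(n\ell/\delta)).$$
Round each operand to integer multiples of $2^{-p}$ times its largest absolute entry. One $p$-bit product then gives a matrix $\mathrm{fl}(AB)$ with
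$$\|\mathrm{fl}(AB)-AB\|_F\le u\|A\|_F\|B\|_F.$$
Exact products satisfy this too. By Lemma 4.1, we may assume that the computed snapshots obey $\|\hat P_s-P_s\|_F\le u\|P_s\|_F$ and $\|\hat X_s-X_s\|_F\le u/K$.

**Statistics and tests.** In $Q_k$, replace $G_kG_k^\top$ by the symmetric part of $\mathrm{fl}(G_kG_k^\top)$. Since $u\le\gamma$, the first condition in (3) holds.

For the test, use $b=E\cdot\mathrm{fl}(\hat P_tE)+6u\|\hat P_t\|_F\|E\|_F^2$. The first term differs from $E\cdot P_tE$ by at most $3u\|P_t\|_F\|E\|_F^2$. By (11),
$$E\cdot P_tE\le b\le E\cdot P_tE+15u\operatorname{tr}(P_t)\|E\|_F^2\le d\Big(1+\frac{15u}\gamma\Big)\sum_{t<i\le t+d}a_i.$$
So the second condition holds as well.

Proposition 3.5 therefore applies to the matrices $W_k$ that exact snapshots and exact evaluation of lines 1–2 would produce from these statistics and adoption decisions. It remains to compare them with the computed iterates.

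**Iterates.** Let $\omega=\|P_s\|_F\|\Delta\|_F$ and $\eta=u(\omega+1/K)$. We have $\omega\le m$, $\|\Delta\|_F\le\sqrt m\,\beta$ and $\|Z\|_F\le\sqrt{2m}$. Evaluating lines 1–2 with $\mathrm{fl}$ gives the following Frobenius bounds, in order.

| Computed matrix | Error | Norm |
|---|---|---|
| $V$ | $3u\omega$ | $2\omega$ |
| $Z$ | $3\eta$ | $2\sqrt m$ |
| $Z\Delta^\top$ | $(3\eta+2u\sqrt m)\lVert\Delta\rVert_F$ | $3\sqrt m\lVert\Delta\rVert_F$ |

The error in $(Z\Delta^\top)V$ is then at most $(17\sqrt m\,u\omega+3\eta\omega)\|\Delta\|_F\le20m\eta\|\Delta\|_F$. So the computed iterate $\hat W_k$ satisfies $\|\hat W_k-W_k\|_F\le13m^{3/2}\eta$.

We play $\hat W_k/(1+\theta_k)$, where
$$\theta_k=26m^{3/2}u\big(\|\hat P_s\|_F\|\Delta\|_F+1/K\big)\in[13m^{3/2}\eta,\ 52m^{3/2}\eta].$$
This point is feasible and lies within spectral distance $2\theta_k$ of $W_k$. Its additional loss is at most $2\theta_k\|G_k\|_*\le104m^2\eta\|G_k\|_F$. By (11),
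$$\omega\|G_k\|_F\le\operatorname{tr}(P_s)\sum_{s<i<k}\|G_i\|_F\|G_k\|_F\le\sum_{s<i<k}\frac{a_i+a_k}{2\gamma}.$$
The right side sums over $k$ to at most $Na/\gamma$. So the total additional loss is at most $\delta a+1$.

We obtain $\mathrm{Reg}_K\le(1+4\delta)\operatorname{tr}L_K+2+r(1+\beta\ell)$. The stated bounds follow from $\sqrt2(1+\delta)(1+4\delta)\le\sqrt2+13\delta$ and $\beta=O(\ell^2d^4/\delta^3)$. Each step uses three products in lines 1–2, one in line 3, and one in line 4 or 5. ∎
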